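# The Exact Incremental Gain Threshold for Equilibrium Sets of Finite-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system has incremental gain $l$ if the distance between two trajectories never exceeds $l$ times its initial value. For $l$ close to one, the equilibrium set of such a system, if some trajectory is bounded, is a retract of the state space. Oliveira, de Oliveira, Sznaier and Sontag left open what happens for arbitrary $l$. We prove that the conclusion holds for all finite-dimensional systems of gain $l$ if and only if $l\le\pi/2$. For these gains, and slightly beyond them in each fixed dimension, the retraction is the endpoint map of an averaged system. For every $l>\pi/2$, we construct a continuously differentiable system on some $\mathbb R^n$ whose gain is $l$ and whose equilibrium set is compact and not simply connected. The constant $\pi/2$ is known to govern the existence of fixed points in Hilbert space, where its sharpness rests on a loss of compactness. Our construction shows that it is also sharp on compact convex subsets of Euclidean spaces, for a topological reason.

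**Keywords:** incremental stability, equilibrium sets, semistability, uniformly Lipschitzian semigroups

## I. Introduction

Incremental stability compares the trajectories of a system
$$\dot x=g(x),\qquad g\in C^1(\mathbb R^n,\mathbb R^n),\tag{1}$$
with one another, and so does not presuppose a unique equilibrium. Its simplest quantitative form asks that the flow $\varphi_t$ satisfy
$$|\varphi_t(x)-\varphi_t(y)|\le l\,|x-y|,\qquad t\ge0.\tag{2}$$
For example, a weak contraction metric with eigenvalues in $[1,l^2]$ gives (2) [1, Prop. 1].

Let $S$ be the equilibrium set. If $l=1$, then $S$ is convex. If all trajectories converge, the endpoint map is a continuous retraction onto $S$ [1], [2]. However, (2) also allows persistent oscillations, and then there is no endpoint map. Oliveira et al. [1, Sec. IV-A] note that $S$ remains a retract when $l$ is close to one, and they record the case of arbitrary $l$ as open. This leads to the question studied here: *for exactly which gains must the equilibrium set be a retract of the state space?* Equivalently, when can one assign an equilibrium to every state, continuously, so that equilibria are assigned to themselves?

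The known results come from metric fixed point theory. For maps of a bounded closed convex subset of Hilbert space whose iterates are all $l$-Lipschitz, Goebel and Kirk [3] found a fixed point when $l<\sqrt5/2$, and Sędłak and Wiśnicki [4] found a retraction in the same range. Lifshitz [5] and Wiśnicki [6] obtained the respective conclusions for $l<\sqrt2$. Recently Ma [7] proved that fixed points exist for $l<\pi/2$; see also [8] and the earlier special case in [9]. Baillon's example [10] has $l=\pi/2$ and no fixed point.

Baillon's example does not decide the question for (1). It uses the shift on $\ell^2$, which supplies a new orthogonal direction at every step, and Brouwer's theorem rules out an analogue on a compact convex set. Transformation group theory provides circle actions on contractible spaces with non-contractible fixed sets [11], but gives no control of their Lipschitz constants. One might therefore expect a larger threshold in finite dimensions. We show that the threshold is the same.

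The contributions are the following.

1. For every $l>\pi/2$ we construct a system (1) of gain $l$ whose equilibrium set is compact and not simply connected (Theorem 2). This is the main result.
2. We prove that $S$ is a retract whenever $l\le\pi/2+\varepsilon_n$, where $\varepsilon_n>0$ depends only on the dimension (Theorem 1). The proof uses the comparison of angles in an auxiliary Hilbert space that underlies [7]. The new range is $l\ge\pi/2$, where the Hilbert space statement is false.
3. We deduce that the exact condition is $l\le\pi/2$, in both continuous and discrete time (Corollary 1).

## II. Preliminaries

### A. Stability Notions

Throughout, $|\cdot|$ is the Euclidean norm. We fix a smooth nondecreasing function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.

**Definition 1.** System (1) has *gain $l$* on a forward invariant set $G$ if (2) holds for $x,y\in G$. When $G$ is not mentioned, $G=\mathbb R^n$. A set $S\subset G$ is a *retract* of $G$ if some continuous map $G\to S$ is the identity on $S$.

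A retract of a convex set is contractible, and in particular simply connected.

**Definition 2** [2]. A system is *globally semistable* on $G$ if each trajectory in $G$ converges to an equilibrium and each equilibrium is Lyapunov stable relative to $G$. Its *endpoint map* sends an initial state to the limit of its trajectory.

### B. Logarithmic Norms

Let $\mu(M)$ be the largest eigenvalue of $\operatorname{sym}M=(M+M^\top)/2$. Coppel's inequality [12] states that
$$\|D\varphi_T(x)\|\le\exp\int_0^T\mu\big(Dg(\varphi_t(x))\big)\,dt.\tag{3}$$
Hence (1) has gain $l$ if all these integrals are at most $\log l$.

### C. The Averaged System

Suppose that (1) has gain $l$ on a closed convex forward invariant set $G$ containing a bounded trajectory. By the Arzelà–Ascoli theorem, the closure of $\{\varphi_t\}_{t\ge0}$ under locally uniform convergence is a compact commutative topological semigroup. The minimal ideal $\Gamma$ of such a semigroup is a compact group [13]. The elements of $\Gamma$ are $l$-Lipschitz self-maps of $G$. Its unit $\iota$ need not be the identity map.

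Using the Haar probability measure on $\Gamma$, define the *averaged system*
$$\dot z=B(z)-z,\qquad B(z)=\int_\Gamma\gamma z\,d\gamma.\tag{4}$$
The map $B:G\to G$ is $l$-Lipschitz, so $G$ is forward invariant for (4).

## III. Gains up to $\pi/2$

**Theorem 1.** For each $n$ there is $\varepsilon_n>0$ with the following property. Suppose that (1) has gain $l\le\pi/2+\varepsilon_n$ on a closed convex forward invariant set $G\subset\mathbb R^n$ containing a bounded trajectory. Then (4) has the same equilibria in $G$ as (1) and is globally semistable. Its endpoint map is a retraction of $G$ onto $S\cap G$.

The proof is in Appendix A. As a Lyapunov function for (4) we use the root mean square distance from $z$ to the nearest orbit of $\Gamma$. For $l\le\pi/2$ it is nonincreasing. It can stall only if most pairs of points on one orbit are nearly orthogonal in $L^2(\Gamma;\mathbb R^n)$, which a covering argument excludes in fixed dimension.

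## IV. Gains above $\pi/2$

**Theorem 2.** For every $l>\pi/2$ there are $n$ and a system (1) on $\mathbb R^n$ of gain $l$ such that:

1. every trajectory enters one compact convex forward invariant set;
2. the equilibrium set $S$ is compact, and its fundamental group at some base point maps onto the alternating group $A_5$.

In particular, $S$ is not a retract of $\mathbb R^n$.

**Corollary 1.** Let $l\ge1$. Each of the following statements holds if and only if $l\le\pi/2$.

1. For all $n$, the equilibrium set of every system (1) with gain $l$ and a bounded trajectory is a retract of $\mathbb R^n$.
2. For all $n$ and all nonempty compact convex $G\subset\mathbb R^n$, the fixed point set of every map $G\to G$ whose iterates are $l$-Lipschitz is a retract of $G$.

**Remark 1.** The endpoint map of a globally semistable system is continuous [1, Thm. 5]. So the set $S$ in Theorem 2 is not the equilibrium set of any globally semistable system on $\mathbb R^n$. Up to gain $\pi/2$, oscillations can always be removed without changing the equilibria. Above $\pi/2$ they cannot.

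The rest of this section describes the construction. The attractor is a convex body from which a thin trench has been removed, and the system rotates it rigidly. Points of the trench are pushed out along a distinguished direction, the *pole*. This costs a factor arbitrarily close to $\pi/2$, provided that the cross-section of the trench is nearly a half-ball.

The difficulty is that the trench must be rotation invariant, while the pole is not. We achieve this with a constraint on an auxiliary vector, called a *register*. The constraint must keep tightening along the trench, so each register serves only for a limited stretch. Two registers therefore take turns. While one provides the pole, the other is released by a commutator map, and this release is what creates the fundamental group.

The use of a repeated equivariant map is inspired by Conner and Floyd [14]. The commutator map is an equivariant form of the Whitehead product [15], and $A_5$ plays the role it has in Barrington's theorem [16].

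### A. Flows That Empty a Half-Ball

Fix a unit vector $e\in\mathbb R^3$. Write $\eta=\langle x,e\rangle$ and $\mathbb B_+=\{|x|\le1,\ \eta\ge0\}$.

**Lemma 1.** Let $l>\pi/2$. There are smooth functions $a,b,U$ of $(|x|^2,\eta)$ such that the field $V=ax+be$ satisfies, on $\mathbb B_+$:

1. $a,b\ge0$ and $0\le U<\log l$;
2. $\mu(DV)+\langle\nabla U,V\rangle<0$;
3. near $|x|=1$, $b=0$, $a$ is a positive constant, and $U$ is a function of $|x|$ that vanishes at $1$.

The proof is in Appendix B. Points first move parallel to $e$ and then follow a Möbius flow.

We now transplant this model. Let the circle act orthogonally on $\mathbb R^n$, with generator $A$. Let $\mathcal C$ be an invariant compact convex set, let $\mathcal D$ be a nonempty invariant compact set, and let $\rho>0$. Write $d=\operatorname{dist}(\cdot,\mathcal D)$ and
$$X=\{x\in\mathcal C:d(x)\ge\rho\},\qquad T=\{x\in\mathcal C:d(x)\le\rho\}.$$

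**Assumption 1** (with tolerance $\varepsilon$).

- **(A1)** Near $T$, the nearest point $p(x)\in\mathcal D$ is unique and locally $2$-Lipschitz. Put $h(x)=x-p(x)$.
- **(A2)** There is a smooth unit vector field $e(x)$ near $T$ such that, with $\eta(x)=\langle x,e(x)\rangle$, we have on $T$
$$\rho\|De\|\le\varepsilon,\quad|\nabla\eta-e|\le\varepsilon,\quad|\eta-\langle h,e\rangle|\le\varepsilon\rho,\quad\eta\ge-\varepsilon\rho.$$
- **(A3)** If $N$ is an outer unit normal of $\mathcal C$ at $x\in T$, then $\langle h,N\rangle\le\varepsilon\rho$ and $\langle e,N\rangle\le\varepsilon$.

**Proposition 1.** For each $l>\pi/2$ there is $\varepsilon>0$, independent of $n$, such that Assumption 1 implies the following. For every sufficiently small $\omega>0$ there is a system (1) of gain $l$ with $g(x)=\omega Ax$ on $X$ and with no equilibrium or periodic orbit outside $X$. The set $\{\operatorname{dist}(\cdot,\mathcal C)\le1\}$ is forward invariant, and every trajectory enters it.

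The proof is in Appendix C. As in [1], the gain is certified by a scalar weight on the Euclidean metric.

### B. Registers

Suppose the circle $\mathbb R/2\pi\mathbb Z$ acts orthogonally on $W$, and let $f_\theta$ be the orbit of a unit vector $f=f_0$. For a finite positive measure $\nu$ on the circle, write $|\nu|$ for its mass and $f_\nu=\int f_\theta\,d\nu(\theta)$.

**Lemma 2.** For each $\delta>0$ there is such a pair $(W,f)$, with $W$ finite-dimensional and without nonzero fixed vectors, for which:

1. $\langle f_\theta,f\rangle\ge-\delta$ for all $\theta$;
2. if $p=f_{\nu'}-f_\nu$ satisfies $\langle p,f_\theta\rangle\ge0$ on the support of $\nu$, then $\langle p,f\rangle\ge-2\delta(|\nu|+|\nu'|)$.

The second property is an approximate form of the classical domination principle for Green potentials. The proof is in Appendix D.

### C. A Commutator Map

Let $\mathcal I$ be the set of $3$-cycles in $A_5$; it generates $A_5$. The commutator of $(123)$ and $(345)$ is a $3$-cycle. By conjugation, every $i\in\mathcal I$ can therefore be written as
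$$i=\alpha_i^{-1}\beta_i^{-1}\alpha_i\beta_i,\qquad\alpha_i\ne\beta_i\text{ in }\mathcal I.\tag{5}$$

Let $\Sigma\subset\mathbb R^2\oplus W$ be the sphere of radius one centered at $o=(1,0,0)$. It passes through the origin. Put $E=(\mathbb R^2\oplus W)^{\mathcal I}$, and let $Y\subset E$ be the union of the copies of $\Sigma$ in the summands. The points of $Y$ whose $W$-components vanish form a wedge of circles $Y_0$, indexed by $\mathcal I$.

**Lemma 3.** For each sufficiently small $c_0>0$ there is $C_0\ge4$ such that, for every $W$, there are a smooth $O(W)$-equivariant map $\Psi:E\times W\to E$ and smooth $O(W)$-invariant functions $\psi,\psi_0:E\to[0,1]$ with these properties.

1. $\psi=0$ on $Y$ and $\psi_0(0)=0$. If $\psi(y)<1$, then $\operatorname{dist}(y,Y)<c_0$. If $\psi_0(y)<1$, then $|y|<c_0$.
2. $\Psi(y,w)\in Y$ if $\operatorname{dist}(y,Y)<c_0$. Moreover $\Psi(y,w)=0$ if $|y|<c_0$, $|y|\ge C_0$ or $|w|\ge2$.
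3. $\Psi(\cdot,0)$ sends the $i$-th circle of $Y_0$ to the loop $\alpha_i^{-1}\beta_i^{-1}\alpha_i\beta_i$ in $Y_0$.
4. The three maps and their first two derivatives are bounded by $C_0$.

The proof is in Appendix D. It is essential that $c_0$ and $C_0$ do not depend on $W$, because $W$ is chosen last. We fix $c_0$ so small that the $c_0$-neighborhood of $Y_0$ in $(\mathbb R^2)^{\mathcal I}$ deformation retracts onto $Y_0$.

### D. The Example

A state consists of a point of the plane, with polar radius $z$ and angle $\pi s/6$, and a vector
$$u=(y_0,y_1,w,v_0,v_1)\in E^2\times W^3.$$
The circle acts on each copy of $W$ and trivially on the remaining coordinates. The coordinate $s\in\mathbb R/12\mathbb Z$ is the position along the trench; it is not time.

There are two *stages* $j\in\mathbb Z/2\mathbb Z$. Stage $j$ uses the local coordinate $t=t_j\in[-1,11)$ congruent to $s-6j$. Write $\zeta_i=\zeta(t-i)$ and
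$$\Psi_j=\Psi(y_{j-1},w),\qquad q_j=(1-\zeta_6)\Psi_j+\zeta_6y_j,$$
$$\tilde v_j=\cos\tfrac{\pi\zeta_8}2\,v_j+\sin\tfrac{\pi\zeta_8}2\,w,\qquad\tau_j=2R\exp(-\kappa t).$$
The constraint functions of stage $j$ are
$$F_j=\frac{t-4}8-\psi(q_j)-\big(1-\zeta(z-2-\zeta_7)\big)\psi_0(q_j)-\Lambda_0\zeta_5(1-\zeta_6)|y_j-\Psi_j|^2,\tag{6}$$
$$H_{j,\nu}=\langle\tilde v_j,f_\nu\rangle-\tau_j|\nu|-2\zeta_8|f_\nu|,\tag{7}$$
where $\nu$ ranges over the finite positive measures. Define
$$\mathcal D=\{1\le z\le6,\ |u|\le2R,\ F_j\le0\text{ and }H_{j,\nu}\le0\text{ for all }j,\nu\},$$
$$\mathcal C=\big\{z\le5,\ |u|\le R,\ v_0,v_1\in\{f_\nu:|\nu|\le m\}\big\},\qquad\rho=\kappa^{-2}.$$

Stage $j$ works as follows.

- For $t\in[1,8]$, (7) makes $\mathcal D$ thin in the direction $f$ of the register $v_j$, so this direction can serve as the pole.
- For $t\in[8,9]$, the constraint is moved from $v_j$ to $w$.
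- For $t\in(10,11)$, the constraint $F_{j+1}\le0$ of the other stage implies all constraints of stage $j$. They can then be dropped, and $v_j$ is free again.

**Proposition 2.** For every $\varepsilon>0$, the parameters $\Lambda_0,R,\kappa,m$ and the pair $(W,f)$ can be chosen, in this order, so that $\mathcal D$ is compact and Assumption 1 holds. The set of points of $X$ fixed by the circle then has a fundamental group that maps onto $A_5$.

The proof is in Appendices E and F.

*Proof of Theorem 2.* Take $\varepsilon$ from Proposition 1 and apply that proposition to the sets of Proposition 2. The equilibria are exactly the points of $X$ fixed by the circle. ∎

*Proof of Corollary 1.* The first statement follows from Theorems 1 and 2. For the second, Section II-C and Appendix A apply unchanged to the iterates of a map. For $l>\pi/2$, choose $\omega/2\pi$ irrational and restrict $\varphi_1$ to $\{\operatorname{dist}(\cdot,\mathcal C)\le1\}$. Its fixed point set is $S$. ∎

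## V. Conclusion

An incremental gain $l$ forces the equilibria of every finite-dimensional system with a bounded trajectory to form a retract exactly when $l\le\pi/2$. In each fixed dimension the threshold is strictly larger than $\pi/2$, and these thresholds converge to $\pi/2$ as the dimension grows. We have not determined their values. Nor do we know whether the system of Theorem 2 can be chosen analytic.

## Appendix

### A. Proof of Theorem 1

We may assume $\pi/2\le l\le2$. Let $\Phi(y)\in L^2(\Gamma;\mathbb R^n)$ be the function $\gamma\mapsto\gamma y$, and identify vectors with constant functions. The map $\Phi$ is $l$-Lipschitz. For $y,z\in G$ put
$$Q(z,y)=\|\Phi(y)-z\|^2=\|\Phi(y)-By\|^2+|By-z|^2,$$
$$D(z)=\min_{y\in G}\sqrt{Q(z,y)},\qquad D_0(z)=\sqrt{Q(z,z)}.$$
We have $Q(z,\gamma y)=Q(z,y)$, and some $\gamma y$ lies within $\sqrt{Q(z,y)}$ of $z$. Hence the minimum is attained, at a point within $D(z)$ of $z$. It follows that
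$$D\le D_0\le3D,\qquad|Bz-z|\le D_0.$$
The functions $D$ and $D_0$ are $1$- and $3$-Lipschitz, respectively. They vanish exactly at the equilibria of (1): if $\gamma z=z$ for all $\gamma\in\Gamma$, then $\varphi_tz=\varphi_t\iota z=z$.

Fix $z$ with $D=D(z)>0$, and put $\Delta=D_0/D-1$. Let $\theta(y)$ be the angle between $\Phi(z)-z$ and $\Phi(y)-z$. The map $\Phi-z$ sends the segment $[z,y]$ to a curve of length at most $l|y-z|$ that avoids the open ball of radius $D$. Splitting its velocity into radial and angular parts and using Minkowski's inequality gives
$$D^2\theta(y)^2+\big(D_0-\sqrt{Q(z,y)}\big)^2\le l^2|y-z|^2.\tag{8}$$
By invariance of Haar measure, $\int\Phi(\gamma y)\,d\gamma$ is the constant $By$. Therefore
$$\langle Bz-z,By-z\rangle=D_0\sqrt{Q(z,y)}\int\cos\theta(\gamma y)\,d\gamma.\tag{9}$$
We also use the inequality $\cos\theta\ge(\pi^2/4-\theta^2)/\pi$ on $[0,\pi]$. It holds because $\cos\theta+\theta^2/\pi$ is smallest at $\pi/2$.

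*First estimate.* Let $y$ attain $D$. Applying (8) to $\gamma y$ and integrating gives $\int\theta(\gamma y)^2d\gamma\le l^2-\Delta^2$. Along the solution $z_t$ of (4) starting at $z$, we have $D(z_t)^2\le Q(z_t,y)$. So (9) bounds the upper right derivative of $D$:
$$\dot D\le-\frac{D_0}\pi\Big(\frac{\pi^2}4-l^2+\Delta^2\Big).\tag{10}$$

*Second estimate.* By Markov's inequality, $|\gamma z-z|\le6D$ on a set of measure at least $3/4$. The ball of radius $6D$ can be covered by $N_n$ sets of diameter $D/16$. One of them contains $\gamma z$ for a set of $\gamma$ of measure at least $3/(4N_n)$. If $\gamma_0,\gamma$ belong to that set, then $|\gamma_0^{-1}\gamma z-\iota z|\le D/8$. Since $\Phi(\iota z)=\Phi(z)$, this gives $\theta(\gamma_0^{-1}\gamma z)\le1/2$.

At such angles the cosine inequality has slack at least $0.09$. So (8) and (9), with $y=z$, give a constant $c_n>0$ such that
$$|Bz-z|^2\ge D_0^2\Big(c_n+\frac{\pi^2/4-l^2(1+\Delta)^2}\pi\Big).\tag{11}$$

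*Decay.* All constants below depend only on $n$. Choose $\Delta_1>0$ small, and then $\varepsilon_n$ smaller still.

Suppose $\Delta\le\Delta_1$. Then (11) gives $|Bz-z|^2\ge c_nD_0^2/2$. Since $z_t=z+t(Bz-z)+O(t^2D)$ for $t\le1$,
$$D(z_t)^2\le Q(z_t,z)\le(1+\Delta_1)^2(1-c_nt+Ct^2)D^2.$$
At $t=c_n/(2C)$ this is at most a fixed fraction of $D^2$, provided $\Delta_1$ is small.

Suppose instead $\Delta>\Delta_1$. The derivative of $\Delta$ along (4) is bounded, so $\Delta\ge\Delta_1/2$ for a fixed time. If $l^2-\pi^2/4\le\Delta_1^2/8$, then (10) reduces $D$ by a fixed factor during that time.

Since $|\dot D|\le3D$, iterating these two cases gives $D(z_t)\le Ce^{-ct}D(z)$. As $|\dot z_t|\le3D(z_t)$, the solutions converge to equilibria of (1), locally uniformly in $z$. They also satisfy $|z_t-z|\le CD(z)\le C\operatorname{dist}(z,S\cap G)$. All the assertions follow. ∎

### B. Proof of Lemma 1

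We work in a plane through the axis, with coordinates $(\xi,\eta)$ and $r=|x|$, and extend everything by rotation about the axis. Smooth functions that are even in $\xi$ are smooth functions of $(r^2,\eta)$ [17]. Put $L=\pi/2$ and $J(\xi,\eta)=(-\eta,\xi)$.

*Step 1: two families of curves.* For $\eta>0$ define
$$Z=\eta x+\frac{1-r^2}2e,\qquad\theta=\arcsin\frac{2\xi}{1+r^2},\qquad q=L-\frac\theta\xi.$$
The function $q$ is smooth across the axis. Direct computation gives
$$|\nabla\theta|=\frac2{1+r^2}=\frac{\sin\theta}\xi,\qquad J\nabla\theta=cZ,\qquad c=\frac4{(1+r^2)^2\cos\theta}.$$
Along $Z$, both $\log|\xi|$ and $-\log|\nabla\theta|$ grow at rate $\eta$. The derivatives of $q$ along $e$ and along $Z$ are both positive.

Put $P=\nabla(L\xi-\theta)=\xi\nabla q+q\nabla\xi$. On the curve $q=0$,
$$\langle\nabla\theta,P\rangle=\frac{L^2\sin^2\theta}{\cos\theta}\Big(\frac{\theta/\sin\theta-\cos\theta}{\theta^2}-\frac2\pi\Big)\ge0.\tag{12}$$
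To check the sign, note that the coefficient of $\theta^{2i}$ in $\theta/\sin\theta$ is $2\pi^{-2i}\sum_{k\ge1}(-1)^{k+1}k^{-2i}\ge\pi^{-2i}$. Since $(2i)!>\pi^{2i}$ for $i\ge4$, the coefficients of $\theta/\sin\theta-\cos\theta$ are positive for $i\ge3$. The quotient in parentheses is therefore a convex function of $\theta^2$. At $\theta=\pi/2$ it has value $2/\pi$ and derivative zero, which proves (12).

*Step 2: joining the families.* Fix a small $\epsilon>0$ and let
$$\Omega=\{|x-\epsilon e|^2\le1+\epsilon^2,\ \eta\ge\epsilon/2\}.$$
For $\delta\ll\epsilon$ put
$$\chi=\zeta(q/\delta),\qquad F=\nabla\theta+(1-\chi)P,\qquad V_0=JF=(1-\chi)Le+\chi cZ.$$
Implicit constants in this step may depend on $\epsilon$ but not on $\delta$. On $\Omega$ we have $V_0=a(x-\epsilon e)+be$, with
$$a=\chi c\eta\ge0,\qquad b=(1-\chi)L+\tfrac12\chi c\,(1+\epsilon^2-|x-\epsilon e|^2)\ge0.$$

On the spherical part of $\partial\Omega$ we have $r^2=1+2\epsilon\eta$ and $q\ge L(1-2/(1+r^2))>\delta$. So there $b=0$ and $a>0$. Along $V_0$, the function $q$ increases at a rate bounded below. Hence trajectories starting in the half-ball $\Omega\cap\{\eta\ge\epsilon\}$ stay in it until they cross the sphere, which they do in bounded time. They spend time $O(\delta)$ in the layer $0<q<\delta$. Also $|F|\le L$, because $|\nabla\theta|\le\theta/\xi<L$ wherever $\chi>0$.

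Let $\mu_\perp$ be the maximum of $\langle N,DV_0N\rangle$ over unit vectors $N\perp V_0$ in $\mathbb R^3$. With the divergence taken in the plane,
$$\mu_\perp=\max\Big\{a,\ \operatorname{div}V_0-\frac d{dt}\log|F|\Big\}.$$
Outside the layer, both entries equal $-\frac d{dt}\log|F|$. Inside it, $\operatorname{div}V_0=-(q/\delta)\zeta'(q/\delta)\,\partial_\eta q\le0$, and
$$-\frac d{dt}\log|F|=\dot\chi\,\frac{\langle F,P\rangle}{|F|^2}+O(1)\ge-O(1).$$
Here we used $0\le\dot\chi=O(1/\delta)$ and $\langle F,P\rangle\ge\langle\nabla\theta,P\rangle\ge-O(\delta)$, which follows from (12). So in the layer $\mu_\perp\le-\frac d{dt}\log|F|+O(1)$. At the exit $|F|=1/(1+\epsilon\eta)$, and therefore
$$\int_0^{\rm exit}\mu_\perp\,dt\le\log L+2\epsilon+O(\delta)<\log l.\tag{13}$$

*Step 3: choosing the speed.* The integral curves of $F$ are orthogonal to $V_0$. Follow $-F$ from a point of $\Omega$ with $\xi>0$. The height $\eta$ does not decrease, the sphere is invariant, and $F$ has no zeros. By the Poincaré–Bendixson theorem, the curve reaches the axis. It crosses the axis transversally and only once, since all crossings have the same direction.

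Let $\sigma$ be the height of the crossing, extended evenly in $\xi$. Then $\sigma$ is smooth and $\nabla\sigma$ is a positive multiple of $V_0$. For $V_1=\exp(-\Lambda\sigma)V_0$ it follows that
$$\mu(DV_1)=\exp(-\Lambda\sigma)\big(\mu_\perp+O(1/\Lambda)\big).$$
So for large $\Lambda$, (13) gives $\int_0^{\rm exit}\mu(DV_1)\,dt<\log l$ along $V_1$, uniformly on the half-ball. Translate and scale the half-ball onto $\mathbb B_+$.

*Step 4: the boundary and the weight.* Let $a_0>0$ be smaller than the radial coefficient of $V_1$ everywhere on the hemisphere. In a boundary shell of width $\delta'$, interpolate from $V_1$ to $a_0x$ with a cutoff depending on $|x|$, and call the result $V$. In the shell $b=O(\delta')$. The derivative of the cutoff therefore contributes a negative semidefinite matrix plus $O(1)$ to $DV$. The shell is crossed in time $O(\delta')$, so the strict integral bound persists for small $\delta'$.

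Choose a smooth axisymmetric function that is slightly larger than $\mu(DV)$ and constant near the sphere. It is positive, since $\mu(DV)\ge a$. Let $U(x)$ be its integral along the trajectory from $x$ to the sphere. The exit is transversal, so $U$ is smooth, and properties 1–3 hold. ∎

### C. Proof of Proposition 1

Rescale so that $\rho=1$, and let $k=\operatorname{dist}(\cdot,\mathcal C)$. The constant $c>0$ and the implicit constants in $O(\varepsilon)$ depend only on $l$. By compactness there is $\delta\in(0,\varepsilon)$ such that Assumption 1 holds with tolerance $2\varepsilon$ on $\{k\le\delta,\ d\le1\}$, where $N=\nabla k$ in (A3) when $k>0$.

*Step 1: transplanting the model.* Evaluate $a,b,U$ from Lemma 1 at $(d^2,\eta)$, and put $\widehat V=ah+be$. Since $h=\nabla(d^2/2)$ and $|x|^2-d^2$ is convex, $Dh$ is symmetric with $Dh\preceq I$ almost everywhere. By (A1), $\|Dh\|\le3$.

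By (A2), $h$ lies within $O(\varepsilon)$ of the half-ball with axis $e$, and $\eta=\langle h,e\rangle+O(\varepsilon)$. In particular $a,b\ge-O(\varepsilon)$. With subscripts denoting partial derivatives,
$$\operatorname{sym}D\widehat V\preceq aI+\operatorname{sym}\big[h(2a_1h+a_2e)^\top+e(2b_1h+b_2e)^\top\big]+O(\varepsilon)I.$$
Up to $O(\varepsilon)$, the right side is the symmetrized Jacobian of the model field at the point $h$. Its largest eigenvalue is the same in every dimension $n\ge3$, and no larger in lower dimensions. The derivative of $U$ along $\widehat V$ also agrees with that of the model up to $O(\varepsilon)$. By (A3), the one-sided derivative of $k$ along $\widehat V$ is at most $O(\varepsilon)$.

Extend $U$ by zero to $d\ge1$. Its local Lipschitz constant is at most some $C_1$ depending only on $l$. Put
$$\mathcal U=U+(C_1+1)k\qquad\text{on }\{k\le\delta\}.$$
For small $\varepsilon$, Lemma 1 gives a continuous function $\widehat m\ge0$ on $\{k\le\delta,\ d\le1\}$ such that, where $d<1$, $\mu(D\widehat V)\le\widehat m$ almost everywhere and $\widehat m+\dot{\mathcal U}\le-2c$ along $\widehat V$.

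*Step 2: a locally Lipschitz field.* Let $\chi$ be a smooth nonincreasing function that is positive exactly on $(-\infty,1)$. Take it equal to $1$ up to a radius inside the shell where property 3 of Lemma 1 holds. Define
$$g_0=\big(1-\zeta(k/\delta)\big)\chi(d)\widehat V-\Lambda k^2\nabla k,$$
with the first term extended by zero.

Where $\chi'\ne0$, the field $\widehat V$ is a positive multiple of $\nabla d$. So the term of $Dg_0$ containing $\chi'$ is negative semidefinite. The Jacobian of $-k^2\nabla k$ is also negative semidefinite, because $k^3$ is convex. Hence $\mu(Dg_0)\le m_0$ almost everywhere, for a continuous $m_0\ge0$ that is independent of $\Lambda$, equals $\chi(d)\widehat m$ for $k\le\delta/8$, and vanishes for $k\ge\delta$.

The second term of $g_0$ decreases $\mathcal U$ at rate at least $\Lambda k^2$. The rotation preserves $k$ and $d$, so it preserves $\mathcal U$ wherever $\chi(d)<1$. For large $\Lambda$ and small $\omega$ we obtain, along $g_0+\omega Ax$,
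$$m_0+\dot{\mathcal U}\le-c\chi(d)-k^2\qquad\text{on }\{k\le\delta\}.\tag{14}$$
On $\{k\ge\delta\}$ we have $\dot k=-\Lambda k^2$.

*Step 3: smoothing.* Let $\epsilon_0$ be a positive continuous function on $\mathbb R^n\setminus X$. Mollification and a partition of unity give a smooth field $g_1$ on this open set with
$$|g_1-g_0|\le\epsilon_0,\qquad\mu(Dg_1)\le m_0+\epsilon_0.$$
The same construction preserves, up to $\epsilon_0$, any continuous bound on $\|Dg_0\|$.

Near $X$ we have $|g_0|=O(\operatorname{dist}(\cdot,X)^2)$ and $\|Dg_0\|=O(\operatorname{dist}(\cdot,X))$. If $\epsilon_0\le\operatorname{dist}(\cdot,X)^2$, the extension of $g_1$ by zero is therefore $C^1$, with zero derivative on $X$. Put $g=g_1+\omega Ax$.

The right side of (14) is negative off $X$. Taking $\epsilon_0$ small enough, we obtain along $g$:

- on $\{k\le\delta\}\setminus X$, both $\dot{\mathcal U}<0$ and $\mu(Dg)+\dot{\mathcal U}<0$;
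- on $\{k\ge\delta\}$, both $\dot k\le-k^2$ and $\mu(Dg)\le\delta\min(1,k^2)$;
- on the invariant set $X$, $\mu(Dg)=0$.

The outer region contributes at most $\delta\int_0^\infty\min(1,k^2)k^{-2}dk=2\delta$ to the integral in (3). The rest of the trajectory contributes at most the oscillation of $\mathcal U$. The total is at most $\max_{\mathbb B_+}U+O(\varepsilon)<\log l$. The remaining assertions follow from the strict decrease of $k$ and $\mathcal U$. ∎

### D. Proofs of Lemmas 2 and 3

*Lemma 2.* Let $K(\theta)=\cosh(\lambda(\pi-|\theta|))/\cosh(\lambda\pi)$ on $[-\pi,\pi]$, extended periodically. Then $K>0$, $K(0)=1$, and $K''=\lambda^2K-c\,\delta_0$, where $c>0$ and $\delta_0$ is the Dirac mass. The Fourier coefficients $\widehat K_j=\lambda\tanh(\lambda\pi)/(\pi(\lambda^2+j^2))$ are positive, and $\widehat K_0\to0$ as $\lambda\to\infty$.

Let $W=\mathbb C^N$, with rotation frequencies $1,\dots,N$. Let $f$ be the unit vector proportional to $(\widehat K_j^{1/2})_{j=1}^N$. Choosing $\lambda$ and then $N$ large gives $|\langle f_\theta,f\rangle-K(\theta)|\le\delta$ for all $\theta$. This proves property 1.

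For property 2, put $\phi=K*(\nu-\nu')$ and $\delta_1=\delta(|\nu|+|\nu'|)$. Then $|\phi(\theta)+\langle p,f_\theta\rangle|\le\delta_1$, so $\phi\le\delta_1$ on the support of $\nu$. Off that support $\phi''\ge\lambda^2\phi$ in the sense of distributions, so $\phi$ has no positive maximum there. Thus $\phi\le\delta_1$ everywhere, and $\langle p,f\rangle\ge-2\delta_1$. ∎

*Lemma 3.* For a large constant $K$ depending only on $c_0$, take
$$\psi(y)=\zeta\Big(K\sum_i(|y^i-o|^2-1)^2+K\sum_{i\ne i'}|y^i|^2|y^{i'}|^2\Big),\qquad\psi_0(y)=\zeta(K|y|^2).$$

Define a smooth map $\sigma:\mathbb R\oplus W\to\Sigma$ by
$$\sigma(x)=\Big(1+\cos\pi\zeta(|x|),\ \frac x{|x|}\sin\pi\zeta(|x|)\Big).$$
It vanishes for $|x|\ge1$, and on $\mathbb R$ it goes once around the fixed circle. Let $\sigma_i$ be its copy in the $i$-th summand of $E$. Let $k$ be a smooth function with $k(\xi)=|\xi|$ for $|\xi|\ge1$ and $0\le k\le1$ on $[-1,1]$. For $(\xi,w',w)\in\mathbb R\oplus W\oplus W$ put
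$$\begin{aligned}\Omega_i(\xi,w',w)={}&\sigma_{\alpha_i}\big(k(\xi)-2+4\zeta(|w|-1),\ w'\big)\\&+\sigma_{\beta_i}\big(k(\xi-2)-2+4\zeta(|w'|-1),\ w\big).\end{aligned}$$

At most one of the two terms is nonzero. This is clear if $|w|\ge1$ or $|w'|\ge1$. Otherwise the first term requires $|\xi|\in(1,3)$ and the second requires $|\xi-2|\in(1,3)$, which are incompatible. So $\Omega_i$ takes values in $Y$. It vanishes if $|\xi|\ge5$, $|w'|\ge2$ or $|w|\ge2$. For $w=w'=0$ it traces the loop $\alpha_i^{-1}\beta_i^{-1}\alpha_i\beta_i$.

Identify $(\xi,w')$ with a point of $\Sigma\setminus\{0\}$ by stereographic projection. Then $\Omega_i$ becomes a smooth map on $\Sigma\times W$ that vanishes near $\{0\}\times W$. Extend it off $\Sigma$ by radial projection from $o$, multiplied by a cutoff in the distance to $o$ that equals $1$ on $[3/4,5/4]$ and vanishes outside $[1/2,3/2]$. Put
$$\Psi(y,w)=\big(1-\zeta(|y|-3)\big)\sum_i\Omega_i(y^i,w).$$
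If $y$ is close to $Y$, then all but one of the $y^i$ are small, so at most one summand is nonzero. This gives properties 2 and 3. None of the formulas involves the dimension of $W$, and their derivatives are bounded independently of it. ∎

### E. Proof of Proposition 2: Assumption 1

Constants $C$ may depend on $R$, but not on $\kappa$, $m$ or $(W,f)$.

*Step 1: releasing a stage.* Consider points with $|u|\le2R$. For $t_j\le0$, the constraints of stage $j$ hold automatically, since $F_j<0$ and $\tau_j\ge2R$.

Now let $t_j\in(10,11)$, so that $t_{j+1}\in(4,5)$. We claim that $F_{j+1}\le0$ implies all constraints of stage $j$. With $\Psi=\Psi(y_j,w)$, the inequality $F_{j+1}\le0$ gives
$$\psi(\Psi)+\big(1-\zeta(z-2)\big)\psi_0(\Psi)>0.\tag{15}$$
Hence $\Psi\ne0$, so $|w|<2$ and $H_{j,\nu}\le0$ for all $\nu$.

Suppose that $F_j>0$. Then $\psi(y_j)<1$, so $\Psi\in Y$, and (15) forces $z<3$. Now $F_j>0$ gives $\psi_0(y_j)<1$, so $\Psi=0$. This contradiction proves the claim.

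Stage $j$ can therefore be omitted on the open arc from $t_j=10$ to $t_j=0$, which contains the jump of $t_j$. In particular $\mathcal D$ is compact. Near a point $p$ we keep only the stages with $t_j(p)\in[-1/2,21/2]$. Their constraints are smooth and describe $\mathcal D$ in the sector $|s-s(p)|<1/2$.

*Step 2: multipliers.* At $p\in\mathcal D$, consider a nonnegative combination of constraints that are active at $p$:
$$\mathcal L=a_*(1-z)+\sum_j\big(a_jF_j+H_{j,\nu_j}\big).$$
We claim that, at $p$,
$$a_*+\sum_j\big(a_j+\kappa\tau_j|\nu_j|+|f_{\nu_j}|\big)\le C|\nabla\mathcal L|.\tag{16}$$
Note that $a_j=0$ unless $t_j\ge4$. Outside $[5,8]$ we have $\partial_sF_j=1/8$. Inside this interval there are three cases.

- For $t_j\in[5,6]$, put $\lambda=\Lambda_0\zeta_5$. Then $\partial_sF_j=\frac18-\lambda'|y_j-\Psi_j|^2$ and $\nabla_{y_j}F_j=-2\lambda(y_j-\Psi_j)$. Since $\lambda'$ vanishes wherever $\lambda$ does, for each $\epsilon>0$ we have $\lambda'\le\epsilon+C_\epsilon\lambda$. As $|y_j-\Psi_j|\le2R+C_0$, it follows that $\partial_sF_j\ge\frac1{16}-C|\nabla_{y_j}F_j|$.
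- For $t_j\in[6,7]$, we have $\partial_sF_j\ge\frac18+\zeta_6'\big(\Lambda_0|y_j-\Psi_j|^2-2C_0|y_j-\Psi_j|\big)$. We fix $\Lambda_0\ge2$, independently of $R$, so that this is at least $\frac1{16}$.
- For $t_j\in[7,8]$, we have $\partial_sF_j=\frac18-\zeta_7'\,\partial_zF_j$.

In these three cases $a_{j+1}=0$, so $a_j\nabla_{y_j}F_j=\nabla_{y_j}\mathcal L$. Likewise $a_j\partial_zF_j=\partial_z\mathcal L$, except at $z=1$, where $\partial_zF_j=0$. So for every $t_j$,
$$a_j\partial_sF_j\ge a_j/16-C|\nabla\mathcal L|.$$

Next, $\partial_sH_{j,\nu_j}=\kappa\tau_j|\nu_j|$ unless $t_j\in[8,9]$, in which case there is an additional term of size at most $C|f_{\nu_j}|$. On that interval no other active constraint depends on $(v_j,w)$, so $|f_{\nu_j}|=|\nabla_{(v_j,w)}\mathcal L|$.

Summing these bounds on $\partial_s\mathcal L$ proves (16) for the terms $a_j$ and $\kappa\tau_j|\nu_j|$. The $z$-component of $\nabla\mathcal L$ bounds $a_*$. Finally, $\tilde v_0$ and $\tilde v_1$ never involve $w$ at the same point. So the vectors $\nabla_uH_{j,\nu_j}$ are orthogonal, with norms $|f_{\nu_j}|$, and the $u$-component of $\nabla\mathcal L$ bounds these norms. This proves (16).

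*Step 3: condition (A1).* Take $\kappa$ large. Let $x$ be within $\rho$ of $T$, and let $p$ be a nearest point of $\mathcal D$. The constraints $z\le6$ and $|u|\le2R$ are inactive at $p$.

We use John's multiplier rule [18]. At a minimizer subject to a compact family of $C^1$ constraints, some nontrivial nonnegative combination of the gradients of the objective and of finitely many active constraints vanishes. We apply it to $|x-\cdot|^2/2$, with $\nu$ ranging over probability measures.

Several active constraints $H_{j,\nu}$ of one stage can be merged by adding their weighted measures. Indeed, the merged function dominates the weighted sum and is nonpositive at $p$, so the two have the same value and gradient there. By (16), the multiplier of the objective is nonzero. Thus $h=x-p=\nabla\mathcal L(p)$ for some $\mathcal L$ as in Step 2.

Within distance $1/\kappa$ of $p$, the values $\tau_j$ change by a bounded factor. So (16) gives $\|\nabla^2\mathcal L\|\le C\kappa|h|$ there. If $p'\in\mathcal D$ and $|p'-p|\le1/\kappa$, then $\mathcal L(p')\le0=\mathcal L(p)$, and hence
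$$\langle x-p,p'-p\rangle\le C\kappa\rho\,|p'-p|^2\le\tfrac14|p'-p|^2.$$
Let $p'$ be a nearest point to $x'$, where $|x'-x|\le\rho$ and $x'$ is also within $\rho$ of $T$. Then $|p'-p|\le5\rho\le1/\kappa$. Adding the inequalities for $x$ and $x'$ gives $|p-p'|\le2|x-x'|$, which is (A1).

By (16), there is also $M\ge1$, depending only on $R$ and $\kappa$, such that $|\nu_j|\le M|h|$.

*Step 4: condition (A2).* Let $f^j$ be the vector $f$ placed in the register $v_j$. Define the pole by
$$e=\cos\tfrac{\pi\zeta_1}2\,f^{j-1}+\sin\tfrac{\pi\zeta_1}2\,f^j\qquad\text{for }t_j\in[1,7].$$
It is a smooth function of $s$, and it involves $f^j$ only for $t_j\in[1,8]$.

Let $x\in T$ with $t_j\in[1,8]$. At $p=p(x)$ we have $\zeta_8=0$ and $\tau_j\le2R\exp(-\kappa/2)$. Write $v_j(x)=f_{\nu'}$ with $|\nu'|\le m$. Then $v_j(p)=f_{\nu'}-f_{\nu_j}$. Moreover $\langle v_j(p),f_\theta\rangle\le\tau_j$ for all $\theta$, with equality on the support of $\nu_j$. If $m\ge M$, Lemma 2 gives
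$$-4\delta m\le\langle p,f^j\rangle\le2R\exp(-\kappa/2),\qquad\langle x,f^j\rangle\ge-\delta m.$$
Take $\kappa$ so large that $R\exp(-\kappa/2)\ll\varepsilon\rho$. After $m$ is fixed in Step 5, take $\delta$ so small that $\delta m\ll\varepsilon\rho$.

Since $\eta-\langle h,e\rangle=\langle p,e\rangle$, the last two inequalities of (A2) follow. We also get $|\langle x,f^j\rangle|\le2\rho$. So $\nabla\eta-e=\langle x,e'(s)\rangle\nabla s$ has size $O(\rho)$, as does $\rho\|De\|$.

*Step 5: condition (A3).* Let $x\in T$, and let $h_u$ be the $u$-component of $h$. We first show that
$$\langle h_u,u(p)\rangle\le(C_2+C/\kappa)|h|,\tag{17}$$
where $C_2$ does not depend on $R$.

A block $y_j$ with $|y_j|\le3C_0$ contributes at most $3C_0|h|$. Suppose $|y_j|>3C_0$. Then only $F_j$ can contribute to this block. If $F_j$ is active, then $|q_j|\le C_0$ and $\Lambda_0\zeta_5(1-\zeta_6)|y_j-\Psi_j|^2\le1$. The first bound excludes $\zeta_6\ge1/2$, and the second excludes $0<\zeta_6<1/2$. So $\zeta_6=0$, and $\nabla_{y_j}F_j$ is a nonpositive multiple of $y_j-\Psi_j$. Its contribution is nonpositive.

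For the blocks $(w,v_0,v_1)$ there are two cases.

- If $\sum_ja_j\nabla_wF_j=0$, then $|f_{\nu_j}|\le|h|$. By activity the contribution is $\sum_j(\tau_j|\nu_j|+2\zeta_8|f_{\nu_j}|)\le(C/\kappa+4)|h|$.
- Otherwise $|w|\le2$, and neither stage has $t_j\in[8,9]$. The block $w$ contributes at most $2|h|$, and each $v_j$ contributes at most $\tau_j|\nu_j|$.

This proves (17).

Let $\mathbf d$ be either $h/\rho$ or $e$. For large $\kappa$ we have $\langle\mathbf d_u,u(x)\rangle\le C_2+1$. Each $v_j$-component of $\mathbf d$ has the form $f_\nu$ with $|\nu|\le M$. It follows that
$$\mathbf d_u-\Big(\frac Mm+\frac{C_2+2}{R^2}\Big)u(x)$$
is a feasible direction for the constraints on $u$ that define $\mathcal C$.

If $z(x)=5$, then $\partial_z\mathcal L(p)=0$, so the radial component of $\mathbf d$ in the plane is $O(\rho)$ at $x$. Thus every outer unit normal $N$ of $\mathcal C$ at $x$ satisfies
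$$\langle\mathbf d,N\rangle\le\frac{MR}m+\frac{C_2+2}R+O(\rho).$$
Choosing $R$, then $\kappa$, then $m$ large makes this at most $\varepsilon$. Finally choose $\delta$ as in Step 4 and $(W,f)$ from Lemma 2. ∎

### F. Proof of Proposition 2: The Fundamental Group

We work in the fixed subspace of the circle, where all $W$-components vanish. Let $S$ be its intersection with $X$. The constraints $H_{j,\nu}\le0$ hold on this subspace, and $S$ is disjoint from $\mathcal D$. So $S$ is covered by the three open sets
$$O_*=\{z<1\},\qquad O_j=\{z>0,\ F_j>0\}\quad(j=0,1).$$

Let $\mathcal N$ be the $c_0$-neighborhood of $Y_0$ in $(\mathbb R^2)^{\mathcal I}$. Its fundamental group is free on $\mathcal I$. Let $\mathcal P\to\mathcal N$ be the principal $A_5$-bundle whose monodromy along the $i$-th circle is $i$, trivialized over the ball $\mathcal B=\{|y|<c_0\}$.

The map $\Psi_*=\Psi(\cdot,0)$ sends $\mathcal N$ into $Y_0$ and $\mathcal B$ to $0$. By (5) and property 3 of Lemma 3, it preserves the monodromy. Hence there is an isomorphism $\mathcal P\cong(\Psi_*)^*\mathcal P$ that is the identity over $\mathcal B$.

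By (6), $q_j$ maps $O_j$ into $\mathcal N$ and maps $O_j\cap O_*$ into $\mathcal B$. Take the bundle $q_j^*\mathcal P$ over $O_j$ and the trivial bundle over $O_*$. On $O_j\cap O_*$, glue them by the trivialization over $\mathcal B$.

At a point of $O_0\cap O_1$, both local coordinates exceed $4$. So exactly one index $j$ has $t_j\in(10,11)$, and then $q_{j+1}=\Psi_*\circ q_j$. There we glue by the isomorphism above. The gluings agree on the triple intersection, because the isomorphism is the identity over $\mathcal B$. We obtain a principal $A_5$-bundle over $S$.

Consider the points with $z=5$, $t_0=8$, $y_1=0$ and $y_0\in Y_0$. They lie in $\mathcal C$ and satisfy $F_0=1/2$. Their distance from $\mathcal D$ is therefore at least $1/C$, which exceeds $\rho$ for large $\kappa$. So they form a copy of $Y_0$ inside $S$. On this copy $q_0=y_0$, and the monodromy takes every value in $\mathcal I$. Since $\mathcal I$ generates $A_5$, the monodromy homomorphism $\pi_1(S)\to A_5$ is onto. ∎
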